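\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\allowdisplaybreaks

\title{The Multiplicative Quasi-Instrumental Variable Model\\ with Heterogeneous Direct Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Park, Richardson and Tchetgen Tchetgen (2026) identify the average treatment effect on the treated (ATT) from an instrument that violates the exclusion restriction. They assume multiplicative treatment uptake and an additive direct effect that varies with neither the hidden confounder nor the treatment. We show that the direct effect may vary with both. For a binary instrument, we characterize the models for the direct effect on the latent mean that identify the ATT. Their theorem is a special case. The characterization answers their question on link functions: only the identity and shifted logarithmic links identify the ATT, and for a binary outcome the logit, probit and complementary log-log links all give one explicit sharp interval. For a continuous outcome no link is needed. The direct effect may be an unknown increasing transformation, and the whole counterfactual distribution of the treated is still identified. We give a semiparametric efficient estimator of the ATT in this model. Finally, when the instrument has more levels, all restrictions on the treated potential outcomes can be dropped. If the instrument shifts the untreated outcome and uptake is polynomial of degree $d$, where $d=1$ is the multiplicative model, then $3d+1$ levels always identify the ATT and $3d$ do not. An additional unknown effect on scale can be accommodated.
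\end{abstract}

\noindent\textbf{Keywords:} Exclusion Restriction, Invalid Instrument, Effect Heterogeneity, Link Function, Partial Identification.

\section{Introduction}

Even a valid instrumental variable (IV) identifies a causal effect only with the help of a further assumption. Robins (1994) restricts how the effect on the treated varies with the instrument. Angrist, Imbens and Rubin (1996) assume monotone uptake, and Wang and Tchetgen Tchetgen (2018) exclude certain additive interactions with the hidden confounder. Another option is to let the probability of treatment factor into an instrument term and a confounder term. This multiplicative model identifies the average treatment effect on the treated (ATT) (Hern\'an and Robins, 2006; J.~Liu et al., 2025), as well as nonlinear counterfactual functionals (Lee et al., 2025).

These results need the exclusion restriction, at least for the untreated outcome. Methods that do without it use heteroskedasticity (Lewbel, 2012), a valid subset of several instruments (Kang et al., 2016), stability of confounding and of the treatment effect (Z.~Liu et al., 2025), or a prespecified form for the dependence of the outcome on the instrument (Pan et al., 2024; Chen and Cui, 2026).

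Our starting point is the multiplicative quasi-instrumental variable (MQIV) model of Liu et al.\ (2026). Their key observation is that multiplicative uptake leaves the instrument independent of the confounder among the treated. The direct effect of the instrument can therefore be measured in that group and subtracted from the reduced form. The subtraction is justified by a \emph{stable direct effect} assumption: given covariates, the additive direct effect is the same for every value of the confounder and of the treatment. The assumption typically fails when the instrument multiplies a risk, rescales earnings or accelerates a failure time. The resulting estimand can then be nonzero although the treatment has no effect. Liu et al.\ (2026) ask whether link functions can give analogous results for count, binary and survival outcomes.

We replace the stable direct effect assumption in three ways.
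\begin{enumerate}
\item Theorem~\ref{th:mean} keeps the binary instrument and lets the direct effect act on the latent mean through any given family of increasing maps. It gives a necessary and sufficient condition for identification and a closed formula, which reduces to that of Liu et al.\ (2026) for translations. It classifies the identifying links and gives the exact identified set under the usual links for binary outcomes.
\item Theorem~\ref{th:rank} also keeps the binary instrument. It lets the direct effect be an arbitrary unknown increasing transformation of the outcome, and identifies the entire counterfactual distribution of the treated. Section~\ref{sec:est} constructs an efficient estimator of the ATT in this model.
\item Theorem~\ref{th:levels} assumes nothing about how the instrument affects treated outcomes, and also relaxes multiplicative uptake. It finds the exact number of instrument levels that is then needed, with no rank or genericity condition. Under multiplicative uptake that number is four.
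\end{enumerate}
All proofs are in the Supplementary Material.

\section{Framework and Identification}

\subsection{Causal Structure and Notation}

The data are $N$ independent copies of $O=(Y,A,Z,X)$. Here $A$ is a binary treatment, $Z\in\{0,\dots,L-1\}$ is the quasi-instrument, and $X$ collects covariates. The hidden confounder $U$ may have any dimension. The potential outcomes $Y^{a,z}$ take values in a known set $\mc Y\subseteq\mb R$ with at least two points, and $Y=Y^{A,Z}$. They are taken to be integrable whenever means are discussed. The targets are
\[
\psi(X):=E(Y^{1,Z}-Y^{0,Z}\mid A=1,X),\qquad \psi:=E\{\psi(X)\mid A=1\}.
\]
The following quantities depend on $X$, which we usually suppress:
\begin{align*}
\pi_z&:=\Pr(Z=z\mid X), & p_z&:=\Pr(A=1\mid Z=z,X),\\
e_z&:=E(Y\mid Z=z,X), & e_{az}&:=E(Y\mid A=a,Z=z,X),\\
\lambda_z&:=\Pr(Z=z\mid A=1,X), & F_{az}(y)&:=\Pr(Y\le y\mid A=a,Z=z,X),\\
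m_{az}(U)&:=E(Y^{a,z}\mid U,X), & \mu_z&:=E(Y^{0,z}\mid A=1,Z=z,X).
\end{align*}
Throughout, $\pi_z>0$ and $0<\Pr(A=1\mid Z,U,X)<1$ almost surely.

\begin{assumption}[Relevance]\label{as:rel}
The values $p_0,\dots,p_{L-1}$ are almost surely distinct.
\end{assumption}
\begin{assumption}[Independence]\label{as:ind}
$Z\indep U\mid X$.
\end{assumption}
\begin{assumption}[Latent Exchangeability]\label{as:exch}
For each $(a,z)$, the law of $Y^{a,z}$ given $(A,Z=z,U,X)$ equals its law given $(U,X)$.
\end{assumption}
\begin{assumption}[Treatment Model of Degree $d$]\label{as:trt}
For a given integer $d\ge1$ and unknown functions $h_1,\dots,h_d$,
\[
\Pr(A=1\mid Z=z,U,X)=\sum_{j=1}^d h_j(U,X)\,p_z(X)^j .
\]
\end{assumption}

Under Assumption~\ref{as:ind}, the case $d=1$ is exactly the multiplicative model, because the instrument factor in that model must be proportional to $p_z$. For $L=2$ and $d=1$, Assumptions~\ref{as:rel}--\ref{as:trt} all hold in the MQIV model. Larger $d$ allows the instrument and the confounder to interact on the multiplicative scale.

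A quantity is \emph{identified} in a model if it takes the same value in any two causal structures that satisfy the model and generate the same law of $O$.

\subsection{Direct Effects \& Data-Generating Mechanisms}

In the form used in their proof, the stable direct effect assumption of Liu et al.\ (2026) is
\begin{equation}\label{eq:sde}
m_{a1}(U)=m_{a0}(U)+\beta(X),\qquad a=0,1. \tag{SDE}
\end{equation}
Their Theorem~1 states that $\psi(X)$ then equals
\begin{equation}\label{eq:old}
\delta^*(X):=\frac{(e_1-e_0)-(e_{11}-e_{10})}{p_1-p_0}.
\end{equation}
We study three separate replacements for \eqref{eq:sde}.

\medskip\noindent\textit{Latent Mean Models:}
Let $I$ be the interior of the convex hull of $\mc Y$. Fix a family $\mc T$ of continuous, strictly increasing maps $T:D_T\to I$, where each $D_T\subseteq I$ is a nonempty open interval.

\begin{assumption}[Common Mean Response]\label{as:mean}
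For an unknown $T\in\mc T$ that may depend on $X$, we have $m_{a0}(U)\in D_T$ and $m_{a1}(U)=T\{m_{a0}(U)\}$ almost surely, for $a=0,1$.
\end{assumption}

The additive direct effect $T\{m_{a0}(U)\}-m_{a0}(U)$ can now depend on both $a$ and $U$. By a \emph{link} we mean a continuously differentiable $G:I\to\mb R$ whose derivative never vanishes. The link model
\begin{equation}\label{eq:link}
G\{m_{a1}(U)\}=G\{m_{a0}(U)\}+\beta(X),\qquad a=0,1,
\end{equation}
is Assumption~\ref{as:mean} for the maps $T_\beta(y)=G^{-1}\{G(y)+\beta\}$ on their natural domains.

\medskip\noindent\textit{Transformation Models:}
The next assumption does not ask the analyst to choose a scale.

\begin{assumption}[Common Transformation]\label{as:rank}
The set $\mc Y$ is an interval on which $F_{10}$ and $F_{11}$ are strictly increasing. There is an unknown strictly increasing $\tau:\mc Y\to\mc Y$, which may depend on $X$, such that $Y^{a,1}$ and $\tau(Y^{a,0})$ have the same law given $(U,X)$, for $a=0,1$.
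\end{assumption}

For example, treatment and confounder may determine a worker's productivity in an arbitrary way, while the instrument changes the schedule that converts productivity into pay. The first sentence of the assumption is a support condition: treated outcomes must cover the outcome range.

\medskip\noindent\textit{Single-Arm Models:}
The last assumption concerns the untreated outcome alone.

\begin{assumption}[Location--Scale Effect on the Untreated Outcome]\label{as:ls}
There are a random variable $W$ and unknown functions $\beta_z(X)$ and $\sigma_z(X)>0$ such that, for every $z$, $Y^{0,z}$ and $\beta_z+\sigma_zW$ have the same law given $(U,X)$.
\end{assumption}

The law of $W$ given $(U,X)$ is unrestricted, as is the dependence of $(\beta_z,\sigma_z)$ on $z$. Since $Y^{1,z}$ is not mentioned, the treatment effect may be any function of $(z,U,X)$.

\subsection{Comparison with Related IV Models}

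\noindent\textbf{Multiplicative IV models.}
J.~Liu et al.\ (2025) and Lee et al.\ (2025) identify features of the untreated outcome among the treated when that outcome obeys the exclusion restriction. In Assumption~\ref{as:ls} this is the case $\beta_z=0$, $\sigma_z=1$. Chen and Cui (2026, Appendix~A.2) extend multiplicative identification of the ATT to a vector of instruments of which only some are valid. We assume no valid component.

\medskip\noindent\textbf{The MQIV model.}
Assumption~\ref{as:mean} contains \eqref{eq:sde}: take $\mc Y=\mb R$ and let $\mc T$ be the translations. Assumptions~\ref{as:rank} and~\ref{as:ls} restrict distributions, whereas \eqref{eq:sde} restricts means, so they are not nested with it. Theorems~\ref{th:mean} and~\ref{th:rank} use the observation of Liu et al.\ (2026) that $U\indep Z\mid A=1,X$. Theorem~\ref{th:levels} learns the direct effect without using treated outcomes.

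\medskip\noindent\textbf{Collapsibility and changes-in-changes.}
That linear and exponential regressions are special under averaging over omitted covariates goes back to Gail, Wieand and Piantadosi (1984). The same phenomenon underlies part~(2) of Theorem~\ref{th:mean}. Learning a quantile map in one group and applying it in another is the idea of Athey and Imbens (2006). Their model requires the latent composition of both groups to be stable. Here the composition of the untreated changes with $Z$, and that change identifies the counterfactual. D'Haultf\oe uille, Hoderlein and Sasaki (2024) relax exclusion for a continuous treatment through local irrelevance of the instrument.

\medskip\noindent\textbf{Polynomial selection and mixtures.}
Assumption~\ref{as:trt} is an analogue of the polynomial marginal treatment effect models of Brinch, Mogstad and Wiswall (2017), who use an excluded instrument. Pan et al.\ (2024) drop exclusion by contrasting a linear outcome regression with a nonlinear propensity score. In Assumption~\ref{as:ls} the regression on $z$ is saturated. Our argument uses integral transforms of the outcome law, as in the analysis of mixtures of regressions by Kitamura and Laage (2018).

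\subsection{The Identification Results}

\begin{theorem}\label{th:mean}
Consider the model given by Assumptions~\ref{as:rel}--\ref{as:mean}, with $L=2$ and $d=1$.

\textbf{(1)} $\psi(X)$ is identified if and only if every $T\in\mc T$ is affine and any two members of $\mc T$ whose graphs meet have the same slope. In that case some member's graph contains $(e_{10},e_{11})$, and if $b$ is its slope,
\begin{equation}\label{eq:main}
\psi(X)=(\lambda_0+b\lambda_1)\,\frac{(e_1-e_{11})/b-(e_0-e_{10})}{p_1-p_0}.
\end{equation}

\textbf{(2)} The link model \eqref{eq:link} identifies $\psi(X)$ if and only if $G(y)$ is an affine function of $y$, or of $\log|y-c|$ for some $c\notin I$. In these two cases $b=1$ and $b=(e_{11}-c)/(e_{10}-c)$, respectively.

\textbf{(3)} Let $\mc Y=\{0,1\}$ and let \eqref{eq:link} hold for an increasing link that maps $(0,1)$ onto $\mb R$. Label the levels so that $p_0<p_1$, and put
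\[
\ell:=\max\Big\{0,\frac{(1-p_0)e_{00}-(1-p_1)e_{01}}{p_1-p_0}\Big\},\qquad
u:=\min\Big\{1,\frac{(1-p_0)e_{00}}{p_1-p_0}\Big\}.
\]
If $e_{11}>e_{10}$, the values of $\psi(X)$ compatible with the observed law are exactly those with
\begin{equation}\label{eq:bounds}
\ell<E(Y\mid A=1,X)-\psi(X)<\lambda_0u+\lambda_1 .
\end{equation}
If $e_{11}<e_{10}$, this statement applies to the outcome $1-Y$. If $e_{11}=e_{10}$, then $\psi(X)=\delta^*(X)$.
\end{theorem}

With $b=1$, formula \eqref{eq:main} is \eqref{eq:old}. Under the log link it simplifies to
\begin{equation}\label{eq:log}
\psi(X)=E(Y\mid A=1,X)\,\frac{e_1/e_{11}-e_0/e_{10}}{p_1-p_0}.
\end{equation}
This covers a rate-ratio direct effect on a count and a risk-ratio direct effect on a binary outcome. Applied to the indicator of survival past a given time, it covers a direct effect that adds a function of time and $X$ to the hazard.

Part~(3) covers the logit, probit and complementary log-log links. The proof derives \eqref{eq:bounds} from the sign of the direct effect alone, so these links add nothing to that sign. The interval does not shrink as $e_{11}-e_{10}$ decreases to zero.

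For the next result, define the rank of a unit's outcome among the treated at the same instrument level, and its subdistribution among the untreated:
\[
R:=F_{1Z}(Y),\qquad H_z(r):=\Pr(A=0,\ R\le r\mid Z=z,X).
\]

\begin{theorem}\label{th:rank}
Let $L=2$ and $d=1$, and let Assumptions~\ref{as:rel}--\ref{as:trt} and~\ref{as:rank} hold. Then $\tau=F_{11}^{-1}\circ F_{10}$, and for $y\in\mc Y$ and $z=0,1$,
\begin{equation}\label{eq:rank}
\Pr(Y^{0,z}\le y\mid A=1,Z=z,X)=\frac{H_0\{F_{1z}(y)\}-H_1\{F_{1z}(y)\}}{p_1-p_0}.
\end{equation}
Hence $\psi(X)$, $\psi$ and all quantile treatment effects on the treated are identified.
\end{theorem}

The instrument violates the exclusion restriction for $Y$, but it satisfies it in distribution for the rank. Formula \eqref{eq:rank} is the single-arm Wald ratio of J.~Liu et al.\ (2025), computed on ranks.

Both theorems transfer information from treated to untreated outcomes. The next one needs no such transfer.

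\begin{theorem}\label{th:levels}
Consider the model given by Assumptions~\ref{as:rel}--\ref{as:trt} and~\ref{as:ls}, with Assumption~\ref{as:exch} required only for $a=0$.

\textbf{(1)} The law of $Y^{0,z}$ given $(A=1,Z=z,X)$ is identified for every $z$, and hence so are $\psi(X)$ and $\psi$, under any one of the following conditions:
\begin{enumerate}
\item[(a)] $L\ge3d+1$ and $\sigma_z=1$ for all $z$;
\item[(b)] $L\ge6d+1$;
\item[(c)] $L\ge3d+1$, each $F_{0z}$ has moments of all orders, and either $d=1$ or $\Pr(A=1\mid Z,U,X)$ is bounded away from one.
\end{enumerate}

\textbf{(2)} If $L\le3d$, then $\psi$ is not identified. This remains true when $\sigma_z=1$, all moments are finite, and $\Pr(A=1\mid Z,U,X)$ is bounded away from zero and one.
\end{theorem}

Thus $3d+1$ is the exact threshold in cases (a) and (c). Under multiplicative uptake, four levels identify the ATT for an outcome with all moments finite, even if each level has its own effect on location and scale and modifies the treatment effect arbitrarily. A pair of binary quasi-instruments can supply the four levels. In cases (a) and (b), identification of the counterfactual law uses no moment, support or smoothness condition. The theorem can also be applied to a known strictly increasing function of the outcome, such as a log survival time.

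The freedoms in Theorems~\ref{th:rank} and~\ref{th:levels} cannot be had together. Suppose the direct effect on the untreated outcome is an arbitrary increasing map unrelated to the treated arm. Any observed law with continuous, strictly increasing $F_{0z}$ is then also generated by an unconfounded structure with $Y^{0,z}=F_{0z}^{-1}(W)$ and $W$ uniform. No number of levels can detect confounding in that model.

\section{A Semiparametric Efficient Estimator}\label{sec:est}

We estimate the ATT identified by Theorem~\ref{th:rank}. The construction uses cross-fitting (Chernozhukov et al., 2018). Sun and Tchetgen Tchetgen (2025) carry out a related program for changes-in-changes.

\subsection{Semiparametric Efficiency Bound}

Let $\mc Y=[0,1]$, let $f_{az}$ be the density of $F_{az}$, and write $\eta=(\pi_z,p_z,f_{az})_{a,z}$ and $\Delta=p_1-p_0$. Call $\eta$ \emph{regular with constant $c>0$} if, for all $x$,
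\[
\pi_z,p_z\in[c,1-c],\qquad |\Delta|\ge c,\qquad c\le f_{az}\le 1/c,
\]
and each $f_{az}$ is Lipschitz in $y$ with constant $1/c$. Let $\mc M$ be the nonparametric model of all observed laws whose $\eta$ is regular with some constant. For $j=0,1$, put $q_j=F_{1j}^{-1}$ and
\begin{gather*}
\mu^*_j:=\frac1\Delta\int_0^1 q_j\,d(H_0-H_1),\qquad
w_j:=\int_0^1(q_j-\mu^*_j)\,dH_0=\int_0^1(q_j-\mu^*_j)\,dH_1,\\
k_j(r):=\int_0^1\{\mb I(r\le s)-s\}\,q_j'(s)\,dH_{1-j}(s).
\end{gather*}
The two expressions for $w_j$ agree because $H_0(1)-H_1(1)=\Delta$. The functional $\psi^*:=E(Y-\mu_Z^*\mid A=1)$ is defined on all of $\mc M$. It equals $\psi$ under the conditions of Theorem~\ref{th:rank}.

\begin{theorem}\label{th:eif}
The efficient influence function of $\psi^*$ in $\mc M$ is $EIF(O)=\{\gamma(O;\eta)-A\psi^*\}/\Pr(A=1)$, where
\begin{align*}
\gamma(O;\eta)&:=A(Y-\mu^*_Z)+\pi_0p_0\,\theta_0(O)+\pi_1p_1\,\theta_1(O),\\
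\theta_j(O)&:=\frac{2Z-1}{\pi_Z\,\Delta}\Big[(1-A)\{q_j(R)-\mu^*_j\}-w_j+\frac{A}{p_Z}\,k_j(R)\Big].
\end{align*}
\end{theorem}

The term in $k_j$ accounts for estimating $\tau$ from the treated.

\subsection{The Debiased Estimator}

Split the sample into a fixed number $K$ of folds $\mc I_1,\dots,\mc I_K$ of nearly equal size. Estimate $\eta$ by $\hat\eta^{(-k)}$ from the data outside $\mc I_k$, and compute every ingredient of $\gamma$ from this estimate. With $\hat\gamma_i=\gamma(O_i;\hat\eta^{(-k)})$ for $i\in\mc I_k$, and $\bar A$ the sample mean of $A$, set
\[
\hat\psi=\frac{1}{N\bar A}\sum_{i=1}^N\hat\gamma_i,\qquad
\hat v=\frac{1}{N\bar A^2}\sum_{i=1}^N(\hat\gamma_i-A_i\hat\psi)^2 .
\]

\subsection{Asymptotic Theory}

Let $\varepsilon(x;\tilde\eta)$ be the largest of $|\tilde\pi_z-\pi_z|$, $|\tilde p_z-p_z|$ and $\sup_y|\tilde f_{az}(y)-f_{az}(y)|$ at $X=x$, over all $a$ and $z$.

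\begin{assumption}[Nuisance Estimation]\label{as:rate}
The true $\eta$ and all $\hat\eta^{(-k)}$ are regular with a common fixed constant, and $\int\varepsilon(x;\hat\eta^{(-k)})^2\,dP(x)=o_P(N^{-1/2})$ for each $k$.
\end{assumption}

\begin{theorem}\label{th:an}
Under Assumption~\ref{as:rate}, $\sqrt N(\hat\psi-\psi^*)=N^{-1/2}\sum_{i}EIF(O_i)+o_P(1)$. Hence $\hat\psi$ is asymptotically normal and attains the efficiency bound $v=\mathrm{var}\{EIF(O)\}$. Moreover, $\hat v\to v$ in probability.
\end{theorem}

Assumption~\ref{as:rate} concerns conditional densities, while estimating \eqref{eq:old} requires only conditional means. We do not claim multiple robustness for $\hat\psi$.

\section{A Numerical Illustration}

The following population calculation shows how much the scale can matter. There are no covariates, and $Z$ and $U$ are independent fair binary variables. Let $p_0=0.2$, $p_1=0.4$ and $\Pr(A=1\mid Z,U)=p_Z(0.5+U)$. The outcome is binary and unaffected by treatment. Its risk is $0.1+0.2U$ at $z=0$ and twice that at $z=1$. Then
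\[
e_0=0.2,\qquad e_1=0.4,\qquad e_{10}=0.25,\qquad e_{11}=0.5,\qquad \lambda_1=2/3.
\]
The additive correction \eqref{eq:old} gives $\delta^*=-0.25$, a spurious risk reduction of 25 percentage points. Formula \eqref{eq:log} gives the true value $0$. Under a logit or probit link, the same observed law is compatible with exactly the values $\psi\in(-1/2,\,5/12)$.

\section{Discussion}

Identification in the MQIV model does not depend on a homogeneous additive direct effect. With a binary instrument, the direct effect can be any increasing transformation shared by the two treatment arms. If only latent means are modeled, it must be affine. With four levels, a location--scale direct effect can be learned from the untreated alone.

Some questions remain. For location--scale effects without the conditions in Theorem~\ref{th:levels}(1)(c), we place the required number of levels only between $3d+1$ and $6d+1$. The argument in case (c) uses moments of arbitrarily high order, and we have not studied estimation rates under Theorem~\ref{th:levels}. Theorem~\ref{th:mean} concerns one conditional mean at a time. It does not address censoring, or restrictions across time such as a constant hazard ratio.

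\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of the Identification Results}

We argue conditionally on $X$ and omit it. In every construction below, $Z$ is independent of $U$, and the potential treatments and outcomes are generated from $U$ with independent noise. Assumptions~\ref{as:ind} and~\ref{as:exch} then hold.

For every Borel set $B$, Assumptions~\ref{as:ind} and~\ref{as:exch} give
\begin{equation}\label{eq:basic}
\Pr(Y^{a,z}\in B,\ A=a'\mid Z=z)=E\{\Pr(A=a'\mid Z=z,U)\Pr(Y^{a,z}\in B\mid U)\}.
\end{equation}
When $d=1$, write $h=h_1(U)$, so that $h>0$ and $E(h)=1$, and put $E_1(\cdot)=E(h\,\cdot)$. By \eqref{eq:basic},
\begin{equation}\label{eq:means}
e_{1z}=E_1(m_{1z}),\qquad \mu_z=E_1(m_{0z}),\qquad (1-p_z)e_{0z}=E(m_{0z})-p_z\mu_z .
\end{equation}
Also $\psi=\sum_z\lambda_z(e_{1z}-\mu_z)$.

\subsection{Proof of Theorem~\ref{th:mean} -- Latent Mean Models}

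Define $n_z:=E\{(1-p_1h)m_{0z}\}/(1-p_1)$, an average of $m_{0z}$ with positive weights. The last equation in \eqref{eq:means} gives
\begin{equation}\label{eq:n}
e_{01}=n_1,\qquad (1-p_0)e_{00}=(1-p_1)n_0+(p_1-p_0)\mu_0 .
\end{equation}
Note that $\mu_1$ does not appear in \eqref{eq:n}.

\begin{lemma}\label{lem:build}
Fix $\pi_1\in(0,1)$, $0<p_0<p_1<1$, $T\in\mc T$ and finitely many points $(y_i,T(y_i))$ on the graph of $T$. Take any three convex combinations of these points with strictly positive weights. There is a structure in the model in which they equal $(e_{10},e_{11})$, $(n_0,n_1)$ and $(\mu_0,\mu_1)$, respectively. Its outcomes can be confined to any two points of $\mc Y$ that bracket all the $y_i$ and $T(y_i)$.
\end{lemma}

\begin{proof}
Call the three weight vectors $(r_i)$, $(s_i)$ and $(t_i)$, and put $\nu_i=(1-p_1)s_i+p_1t_i$. Let $U=(U_0,U_1)$ have independent coordinates with $\Pr(U_0=i)=\nu_i$ and $\Pr(U_1=i)=r_i$. Put $h=t_{U_0}/\nu_{U_0}$. Then $E(h)=1$ and $0<p_zh<1$. Let $m_{a0}=y_{U_a}$ and $m_{a1}=T(y_{U_a})$, and draw two-point outcomes with these means. Under the weight $h$, $U_1$ has law $(r_i)$ and $U_0$ has law $(t_i)$. Under the weight $(1-p_1h)/(1-p_1)$, $U_0$ has law $(s_i)$.
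\end{proof}

Any finite subset of $I$ is bracketed by two points of $\mc Y$. For outcomes confined to two given points, the observed law is determined by $(\pi_z,p_z,e_{az})$. By \eqref{eq:n}, two structures from Lemma~\ref{lem:build} that agree in $(e_{10},e_{11},n_0,n_1,\mu_0)$ but differ in $\mu_1$ therefore have the same observed law and different $\psi$.

\medskip\noindent\textbf{Part (1), necessity.}
If some $T$ is not affine, its graph contains three points that are not collinear. Place all three convex combinations in the interior of their triangle. Moving $(\mu_0,\mu_1)$ vertically by a small amount changes only $\mu_1$, so $\psi$ is not identified.

Next suppose that two affine members with slopes $b\ne b'$ meet at $(y,y')$. For small $\epsilon>0$, both domains contain $y\pm2\epsilon$. Apply Lemma~\ref{lem:build} to each map at these two points, with $(e_{10},e_{11})=(n_0,n_1)=(y,y')$ and $\mu_0=y+\epsilon$. Then $\mu_1$ is $y'+b\epsilon$ in one structure and $y'+b'\epsilon$ in the other. Again $\psi$ is not identified.

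\medskip\noindent\textbf{Part (1), sufficiency.}
Let the true map be affine with slope $b$. Since $D_T$ is an interval, \eqref{eq:means} shows that $e_{10}\in D_T$ and $e_{11}=T(e_{10})$. All members through this point have the same slope, so the observed law determines $b$. Put $\psi_z=e_{1z}-\mu_z$. Because the same affine map acts in both arms,
\[
\psi_1=b\psi_0,\qquad E(m_{01})-e_{11}=b\{E(m_{00})-e_{10}\}.
\]
By \eqref{eq:means}, $e_z-e_{1z}=E(m_{0z})-e_{1z}+p_z\psi_z$. Hence
\[
(e_1-e_{11})/b-(e_0-e_{10})=(p_1-p_0)\psi_0 .
\]
Since $\psi=(\lambda_0+b\lambda_1)\psi_0$, this proves \eqref{eq:main}.

\medskip\noindent\textbf{Part (2).}
The graphs of the $T_\beta$ are disjoint. By part (1), identification holds exactly when every $T_\beta$ is affine. Suppose so, and let $J=G^{-1}$. Differentiating $J(s+\beta)=T_\beta\{J(s)\}$ shows that $J'(s+\beta)/J'(s)$ does not depend on $s$. The continuous function $\xi=\log|J'|$ thus satisfies $\xi(s+\beta)-\xi(s)=\xi(s)-\xi(s-\beta)$ whenever $s\pm\beta\in G(I)$, so it is affine. Hence $J$ is affine or has the form $c+c'e^{\kappa s}$ with $c'\kappa\neq0$. These are the stated links. Conversely, for these links $T_\beta$ is a translation or has the form $y\mapsto c+b(y-c)$. The value of $b$ follows from $T_\beta(e_{10})=e_{11}$.

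\medskip\noindent\textbf{Part (3).}
The difference $T_\beta(y)-y$ has the sign of $\beta$ for all $y\in(0,1)$. By \eqref{eq:means}, so does $e_{11}-e_{10}$. If $e_{11}=e_{10}$, then $T_\beta$ is the identity and the calculation above gives $\psi=\delta^*$. If $e_{11}<e_{10}$, replace $Y$ by $1-Y$ and the link by $y\mapsto-G(1-y)$.

Let $e_{11}>e_{10}$. Then $0<m_{00}<m_{01}<1$, so
\[
0<n_0<n_1=e_{01},\qquad 0<\mu_0<\mu_1<1 .
\]
By \eqref{eq:n}, these inequalities are equivalent to
\begin{equation}\label{eq:region}
\ell<\mu_0<u,\qquad \mu_0<\mu_1<1 .
\end{equation}
This region is nonempty, open and convex. Its image under $(\mu_0,\mu_1)\mapsto\lambda_0\mu_0+\lambda_1\mu_1$ is the interval $(\ell,\lambda_0u+\lambda_1)$, which proves that \eqref{eq:bounds} is necessary.

For sharpness, take any $(\mu_0,\mu_1)$ satisfying \eqref{eq:region} and define $(n_0,n_1)$ by \eqref{eq:n}. The points $(e_{10},e_{11})$, $(n_0,n_1)$ and $(\mu_0,\mu_1)$ lie in the interior of the triangle with vertices $(0,0)$, $(0,1)$ and $(1,1)$. The graph of $T_\beta$ contains
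\[
(J(-2\beta),J(-\beta)),\qquad (J(-\beta/2),J(\beta/2)),\qquad (J(\beta),J(2\beta)),
\]
which converge to these vertices as $\beta\to\infty$. For large $\beta$, the three given points are therefore strictly positive convex combinations of these graph points. Lemma~\ref{lem:build} gives a structure with the observed law and the chosen $(\mu_0,\mu_1)$. \qed

\subsection{Proof of Theorem~\ref{th:rank} -- Unknown Transformations}

By \eqref{eq:basic}, $F_{1z}(y)=E_1\{\Pr(Y^{1,z}\le y\mid U)\}$. Since $\tau$ is strictly increasing, Assumption~\ref{as:rank} with $a=1$ gives $\Pr\{Y^{1,1}\le\tau(y)\mid U\}=\Pr(Y^{1,0}\le y\mid U)$. Hence $F_{11}\circ\tau=F_{10}$ on $\mc Y$. This determines $\tau$, because $F_{11}$ is injective on $\mc Y$.

Now use Assumption~\ref{as:rank} with $a=0$. Given $U$, the variable $F_{11}(Y^{0,1})$ has the law of $F_{11}\{\tau(Y^{0,0})\}=F_{10}(Y^{0,0})$. Thus $C(r,U):=\Pr\{F_{1z}(Y^{0,z})\le r\mid U\}$ does not depend on $z$. By \eqref{eq:basic}, $H_z(r)=E\{(1-p_zh)C(r,U)\}$, and so
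\[
\frac{H_0(r)-H_1(r)}{p_1-p_0}=E_1\{C(r,U)\}=\Pr\{F_{1z}(Y^{0,z})\le r\mid A=1,Z=z\}.
\]
Taking $r=F_{1z}(y)$ gives \eqref{eq:rank}, since $F_{1z}$ is strictly increasing. Averaging over $(Z,X)$ among the treated gives the law of $Y^{0,Z}$ given $A=1$. The law of $Y^{1,Z}$ given $A=1$ is observed. \qed

\subsection{Proof of Theorem~\ref{th:levels} -- Unrestricted Treated Outcomes}

The key step shows that nonconstant phases $e^{its_z}$ cannot be interpolated by rational functions of low degree for all small $t$. The determinant used is the classical one of rational interpolation.

\begin{lemma}\label{lem:rigid}
Let $n\ge1$ and $L\ge3n+1$. Let $x_1,\dots,x_L$ be distinct reals and $s_1,\dots,s_L$ be reals. Suppose that for every real $t$ near zero there are complex polynomials $\Phi_t,\Psi_t$ of degree at most $n$ with
\[
\Psi_t(x_z)=e^{its_z}\Phi_t(x_z)\ne0,\qquad z=1,\dots,L.
\]
Then $s_1=\dots=s_L$.
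\end{lemma}

\begin{proof}
Suppose first that $n+1$ of the $s_z$ share a value $s$. Then $\Psi_t-e^{its}\Phi_t$ has $n+1$ roots and vanishes identically. Hence $e^{its_z}=e^{its}$ for all $z$ and all small $t$, so every $s_z$ equals $s$.

Otherwise, relabel so that $s_1\le\dots\le s_L$. Then $s_{n+1}<s_{2n+1}$. Put $S_-=\{1,\dots,n+1\}$ and $S_+=\{2n+1,\dots,3n+1\}$. Let $D(\zeta)$ be the determinant of the square matrix with rows
\[
\big(1,\,x_z,\dots,x_z^n,\ e^{\zeta s_z},\,e^{\zeta s_z}x_z,\dots,e^{\zeta s_z}x_z^n\big),\qquad z\in S_-\cup S_+ .
\]
At $\zeta=it$, the coefficients of $(\Psi_t,-\Phi_t)$ form a nonzero null vector. The entire function $D$ thus vanishes on a segment, and hence everywhere. Laplace expansion along the last $n+1$ columns gives
\[
D(\zeta)=\sum_{S}\pm V(S)\,V(S^c)\exp\Big(\zeta\sum_{z\in S}s_z\Big).
\]
Here $S$ runs over the subsets of $S_-\cup S_+$ of size $n+1$, $S^c$ is the complement in that set, and $V(S)\ne0$ is the Vandermonde determinant of $(x_z)_{z\in S}$. The sum $\sum_{z\in S}s_z$ is maximized only by $S=S_+$. So $D(\zeta)\ne0$ for large real $\zeta$, a contradiction.
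\end{proof}

\noindent\textbf{Part (1).}
Write $g_\#M$ for the image of a measure $M$ under a map $g$.

\medskip\noindent(\textit{Step 1: Reduction}).
The $h_j$ are bounded, as one sees by solving the equations of Assumption~\ref{as:trt} at $d$ distinct nonzero values $p_z$. Let $\nu$ be the law of $W$, and for real $p$ define the finite signed measure
\[
M(p)(B):=E\Big[\Big\{1-\sum_{j=1}^dh_j(U)p^j\Big\}\Pr(W\in B\mid U)\Big].
\]
It is a polynomial in $p$ of degree at most $d$, and $M(0)=\nu$. By positivity, $0\le M(p_z)\le\nu$, and $M(p_z)$ has the same null sets as $\nu$. Put $g_z(y)=\beta_z+\sigma_zy$ and $Q_z(B)=\Pr(Y\in B,A=0\mid Z=z)$. By \eqref{eq:basic},
\begin{equation}\label{eq:Q}
Q_z=(g_z)_\#M(p_z),\qquad
\Pr(Y^{0,z}\in\cdot\mid A=1,Z=z)=\{(g_z)_\#\nu-Q_z\}/p_z .
\end{equation}
It suffices to identify $(g_z)_\#\nu$. If some $Q_z$ is concentrated at one point, so is $\nu$, and each $(g_z)_\#\nu$ is the point mass at the atom of $Q_z$. Assume from now on that no $Q_z$ is concentrated at one point.

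Mark a second structure with the same observed law by tildes. Then
\begin{equation}\label{eq:two}
\tilde M(p_z)=(\kappa_z)_\#M(p_z),\qquad \kappa_z(y):=\tilde g_z^{-1}\{g_z(y)\}=\rho_zy+s_z,\quad\rho_z>0 .
\end{equation}
Suppose all $\kappa_z$ equal one map $\kappa$. The polynomials $\tilde M(p)$ and $\kappa_\#M(p)$ then agree at $L>d$ points, and so at $p=0$. Thus $\tilde\nu=\kappa_\#\nu$ and $(\tilde g_z)_\#\tilde\nu=(g_z)_\#\nu$, as required. It remains to show that $\rho_z$ and $s_z$ do not depend on $z$.

\medskip\noindent(\textit{Step 2: The slopes agree}).
In case (a), $\rho_z=1$. In case (b), put
\[
\Phi_t(p)=\iint_{y\ne y'}|y-y'|^{it}\,M(p)(dy)\,M(p)(dy'),
\]
and define $\Psi_t$ in the same way from $\tilde M$. These polynomials have degree at most $2d$. By \eqref{eq:two}, $\Psi_t(p_z)=e^{it\log\rho_z}\Phi_t(p_z)$. We have $\Phi_0(p_z)>0$ because $M(p_z)$ is not concentrated at one point. By dominated convergence, $\Phi_t(p_z)\ne0$ for small $t$. Lemma~\ref{lem:rigid} with $n=2d$ shows that the $\rho_z$ are equal.

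In case (c), call a level $z$ \emph{good} if $M(p_z)\ge c\nu$ and $\tilde M(p_z)\ge c\tilde\nu$ for some $c>0$. If the latent propensity is bounded away from one, every level is good. If $d=1$ and $\bar p=\max_zp_z$, then
\[
M(p_z)=(1-p_z/\bar p)\,\nu+(p_z/\bar p)\,M(\bar p),
\]
and likewise for $\tilde M$. So every level with $p_z<\bar p$ is good. In both situations a good level exists, so $\nu$ and $\tilde\nu$ inherit moments of all orders from $Q_z$.

For good levels $z$ and $z'$ and a common constant $c$,
\[
c\,(\kappa_z)_\#\nu\le\tilde M(p_z)\le\tilde\nu\le c^{-1}\tilde M(p_{z'})\le c^{-1}(\kappa_{z'})_\#\nu .
\]
Hence $(\kappa_{z'}^{-1}\circ\kappa_z)_\#\nu\le c^{-2}\nu$. If $\rho_z>\rho_{z'}$, the map $\kappa_{z'}^{-1}\circ\kappa_z$ has a fixed point $y_0$, and for every integer $k\ge1$,
\[
(\rho_z/\rho_{z'})^k\int|y-y_0|^k\,d\nu\le c^{-2}\int|y-y_0|^k\,d\nu .
\]
The integral is finite and positive, so this fails for large $k$. All good levels therefore share a slope $\rho$.

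If a level remains, then $d=1$ and at least three levels are good. The function
\[
\Lambda(p)=\iint(y-y')^2M(p)(dy)M(p)(dy')
\]
and its analogue $\tilde\Lambda$ are polynomials of degree at most two, with $\tilde\Lambda(p_z)=\rho_z^2\Lambda(p_z)$. The good levels force $\tilde\Lambda=\rho^2\Lambda$. Since $\Lambda(\bar p)>0$, the remaining slope is also $\rho$.

\medskip\noindent(\textit{Step 3: The intercepts agree}).
With $\rho$ the common slope, now put
\[
\Phi_t(p)=\int e^{it\rho y}M(p)(dy),\qquad \Psi_t(p)=\int e^{ity}\tilde M(p)(dy).
\]
These polynomials have degree at most $d$, and $\Psi_t(p_z)=e^{its_z}\Phi_t(p_z)$. As $t\to0$, $\Phi_t(p_z)\to1-p_z>0$. Lemma~\ref{lem:rigid} with $n=d$ shows that the $s_z$ are equal. This proves part (1).

\medskip\noindent\textbf{Part (2).}
Fix distinct $a_1,\dots,a_d\in(0,1)$ and put
\[
\omega(p)=\frac{C}{1-p}\prod_{j=1}^d(p-a_j).
\]
Choose disjoint closed intervals in $(0,1)$ centered at the $a_j$. Take $C$ so large that $|\omega|>1/2$ at their endpoints and at $p=0$. Since $\omega$ changes sign at each $a_j$, it takes each of the values $-1/2$, $0$ and $1/2$ in each interval. This gives $3d$ distinct points. Use any $L$ of them as the $p_z$, and take any positive $\pi_z$.

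Let $f$ be the standard logistic density, and for $\epsilon>0$ and real $v$ put
\[
f_v(y)=(1/2-v)f(y)+(1/2+v)f(y-\epsilon).
\]
Because $|(\log f)'|\le1$, the ratio $f_v/f$ tends to one as $\epsilon\to0$, uniformly in $y$ and in bounded $v$. Define two structures, indexed by a sign $\pm$. In each, $U=W$ has density $f_{\pm\omega(0)}$ and
\[
\Pr(A=0\mid Z=z,U=y)=(1-p_z)\,\frac{f_{\pm\omega(p_z)}(y)}{f_{\pm\omega(0)}(y)} .
\]
For small $\epsilon$ the densities are positive, and these probabilities are bounded away from zero and one. They average to $1-p_z$. The function $(1-p)f_{\pm\omega(p)}(y)/f_{\pm\omega(0)}(y)$ is a polynomial in $p$ of degree at most $d$ that equals one at $p=0$. Hence Assumption~\ref{as:trt} holds.

Let $Y^{1,z}=0$ in both structures. Let $Y^{0,z}=W$ in the first and $Y^{0,z}=W+2\epsilon\,\omega(p_z)$ in the second. For $v\in\{-1/2,0,1/2\}$ we have $f_{-v}(y-2\epsilon v)=f_v(y)$. So $Q_z$ has density $(1-p_z)f_{\omega(p_z)}$ in both structures, and the observed laws coincide. All moments are finite.

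The mean of $f_v$ is $\epsilon(1/2+v)$. The two values of $E(Y^{0,z})$ therefore differ by $2\epsilon\{\omega(0)-\omega(p_z)\}$. This is nonzero and has the sign of $\omega(0)$ for every $z$. Since $\Pr(A=1)\,\psi=E(Y)-\sum_z\pi_zE(Y^{0,z})$, the two values of $\psi$ differ. \qed

\section{Proof of the Efficient Influence Function}

\begin{lemma}\label{lem:exp}
Let $\eta$ and $\tilde\eta$ be regular with constant $c$, and write $\varepsilon=\varepsilon(X;\tilde\eta)$. With expectations taken under $\eta$, and constants depending only on $c$,
\begin{gather}
|\gamma(O;\tilde\eta)-\gamma(O;\eta)|=O(\varepsilon),\label{eq:first}\\
E\{\gamma(O;\tilde\eta)\mid X\}=E\{A(Y-\mu_Z^*)\mid X\}+O(\varepsilon^2).\label{eq:second}
\end{gather}
\end{lemma}

\begin{proof}
Condition on $X$, and mark quantities computed from $\tilde\eta$ by tildes. The density bounds imply that $F_{1z}$ and $q_z$ are Lipschitz and change uniformly by $O(\varepsilon)$. Since the densities are Lipschitz, the bounded functions
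\[
q_z'=1/f_{1z}(q_z),\qquad H_z'=(1-p_z)f_{0z}(q_z)/f_{1z}(q_z)
\]
also change uniformly by $O(\varepsilon)$. The same then holds for $\mu_j^*$, $w_j$ and the Lipschitz function $k_j$. This proves \eqref{eq:first}.

Fix $j$ and put $l=1-j$. Let $Q_z$ be the measure with density $(1-p_z)f_{0z}$, and let $\tau_z=q_j\circ F_{1z}$. Both $\tau_j$ and $\tilde\tau_j$ are the identity. We have
\[
E(\tilde\theta_j)=\frac1{\tilde\Delta}\sum_z(2z-1)\frac{\pi_z}{\tilde\pi_z}\Big(B_z+\frac{p_z}{\tilde p_z}C_z\Big),
\]
where
\[
B_z=\int(\tilde\tau_z-\tilde\mu_j^*)\,dQ_z-\tilde w_j,\qquad
C_z=\int_0^1\big[F_{1z}\{\tilde q_z(s)\}-s\big]\,\tilde q_j'(s)\,d\tilde H_l(s).
\]
These would vanish if $Q_z$ and $F_{1z}$ were replaced by $\tilde Q_z$ and $\tilde F_{1z}$, so both are $O(\varepsilon)$. Therefore
\begin{equation}\label{eq:theta}
E(\tilde\theta_j)=\frac1\Delta\sum_z(2z-1)(B_z+C_z)+O(\varepsilon^2).
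\end{equation}
By definition, $\int\tau_0\,dQ_0-\int\tau_1\,dQ_1=\Delta\mu_j^*$, and the mass of $Q_0-Q_1$ is $\Delta$. Hence
\[
\sum_z(2z-1)B_z=\Delta(\tilde\mu_j^*-\mu_j^*)+(2l-1)\int(\tilde\tau_l-\tau_l)\,dQ_l .
\]
Substituting $s=\tilde F_{1l}(y)$ and using $F_{1l}=F_{1j}\circ\tau_l$ gives
\[
\sum_z(2z-1)C_z=(2l-1)\int\frac{F_{1j}\{\tau_l(y)\}-F_{1j}\{\tilde\tau_l(y)\}}{\tilde f_{1j}\{\tilde\tau_l(y)\}}\,d\tilde Q_l(y).
\]
We have $\tau_l-\tilde\tau_l=O(\varepsilon)$ uniformly. By the mean value theorem and the Lipschitz bound on $f_{1j}$, the last integrand is $\tau_l-\tilde\tau_l+O(\varepsilon^2)$. Replacing $\tilde Q_l$ by $Q_l$ costs a further $O(\varepsilon^2)$. The two integrals thus cancel in \eqref{eq:theta}, leaving $E(\tilde\theta_j)=\tilde\mu_j^*-\mu_j^*+O(\varepsilon^2)$. Finally,
\[
E\{\gamma(O;\tilde\eta)\}-E\{A(Y-\mu_Z^*)\}
=\sum_j(\tilde\pi_j\tilde p_j-\pi_jp_j)(\tilde\mu_j^*-\mu_j^*)+O(\varepsilon^2)=O(\varepsilon^2).\qedhere
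\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:eif}.}
Taking $\tilde\eta=\eta$ in \eqref{eq:second} shows that the bounded function $EIF$ has mean zero. Let $S(O)$ be bounded, of mean zero and uniformly Lipschitz in $y$, and put $dP_t=(1+tS)\,dP$. For small $t$, these laws are regular with a common constant, and their nuisance functions are uniformly within $O(t)$ of $\eta$. Apply \eqref{eq:second} with $P_t$ as the true law and $\eta$ as the perturbed value:
\[
t\,E[\{\gamma(O;\eta)-A\psi^*\}S]=E_t\{\gamma(O;\eta)-A\psi^*\}
=\{\psi^*(P_t)-\psi^*\}P_t(A=1)+O(t^2).
\]
So the derivative of $\psi^*(P_t)$ at zero is $E(EIF\cdot S)$. These scores are dense among the square-integrable functions of mean zero. Hence $EIF$ is the unique gradient, and it is the efficient influence function. \qed

\section{Proof of Asymptotic Normality}

\noindent\textbf{Proof of Theorem~\ref{th:an}.}
Condition on the data outside $\mc I_k$. The differences $\hat\gamma_i-\gamma(O_i;\eta)$, $i\in\mc I_k$, are then independent and identically distributed. By Lemma~\ref{lem:exp} and Assumption~\ref{as:rate}, their mean is $o_P(N^{-1/2})$ and their second moment is $o_P(1)$. Chebyshev's and Markov's inequalities, applied to each of the $K$ folds, give
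\[
\frac1{\sqrt N}\sum_{i=1}^N\{\hat\gamma_i-\gamma(O_i;\eta)\}=o_P(1),\qquad
\frac1N\sum_{i=1}^N\{\hat\gamma_i-\gamma(O_i;\eta)\}^2=o_P(1).
\]
The first relation yields
\[
\sqrt N(\hat\psi-\psi^*)=\frac1{\bar A\sqrt N}\sum_{i=1}^N\{\gamma(O_i;\eta)-A_i\psi^*\}+o_P(1).
\]
Since $\bar A\to\Pr(A=1)$, the expansion and asymptotic normality follow from the central limit theorem and Slutsky's lemma. The second relation, the consistency of $\hat\psi$ and the law of large numbers give $\hat v\to v$ in probability. \qed

\end{document}
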